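# A note on extended cover facets of the robust knapsack polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klopfenstein and Nace gave four conditions under which the extension of a minimal robust cover defines a facet of the robust knapsack polyhedron. They assume that every item fits alone and that nominal and maximal weights can be sorted in the same order. This note gives a short proof of their theorem, validity included. The inequality is shown to dominate a facet met by a single ray, so no linear independence has to be checked. The argument also gives a necessary and sufficient condition which does not need the ordering.

**Keywords:** Robust knapsack; Extended cover inequalities; Facets; 90C57

## 1 Introduction

In the model of Bertsimas and Sim (2004), the contents of a knapsack must respect its capacity whenever at most $\Gamma$ weights rise from their nominal to their maximal values. Klopfenstein and Nace (2007) carried extended cover inequalities over to this model. Their main result, Proposition 3 of that paper, gives four sufficient conditions for such an inequality to define a facet when the weights are ordered. It is modelled on a classical theorem of Balas (1975), Hammer, Johnson and Peled (1975) and Wolsey (1975); see also Nemhauser and Wolsey (1999). Under the ordering, the feasible set is regular in the sense of Hammer, Johnson and Peled, who describe the facets with 0-1 coefficients for such sets. A related sufficient condition for submodular knapsacks is due to Atamtürk and Narayanan (2009). None of these facet theorems is used below.

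The proof of Klopfenstein and Nace first obtains validity, in a separate proposition, through a sequence of exchanges. It then lists three families of points, which must be feasible, tight and linearly independent, and selects among them in each of four cases.

The present proof starts from an inequality which is a facet by its very choice, and shows that the extended cover inequality dominates it. This removes the rank argument. One termwise comparison of weights replaces the sequence of exchanges and also supplies the domination, and the four cases are treated together. The earlier proof is itself elementary, and the simplification consists in these savings.

The ingredients have known origins. The feasible sets used to bound coefficients are those of the earlier proof. Bounding the coefficients of a facet associated with a minimal cover is an idea of Hammer, Johnson and Peled (1975) and Balas and Zemel (1978). Such a facet is usually built by sequential lifting (Padberg (1975)); here it is found by the familiar device of following a ray to the boundary. Termwise comparison of covers is also standard (see for instance Del Pia, Linderoth and Zhu (2021)).

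## 2 Problem and notation

### 2.1 The robust knapsack polyhedron

Each item $i$ of $I=\{1,\dots,n\}$ has a nominal weight $\overline w_i>0$ and a maximal weight $w_i^+=\overline w_i+\hat w_i$, where $\hat w_i\ge 0$. The capacity is $c$, and $\Gamma\in\{0,\dots,n\}$. As in Klopfenstein and Nace (2007), it is assumed throughout that $w_i^+\le c$ for all $i$.

For $U\subseteq I$, let $x^U$ be its characteristic vector, and write $z(U)=\sum_{i\in U}z_i$ for any vector $z$. The *load* of $U$ is its weight in the worst scenario:

$$\ell(U)=\max\left\{\overline w(U\setminus S)+w^+(S)\ :\ S\subseteq U,\ |S|=\min\{\Gamma,|U|\}\right\}. \tag{1}$$

The set $U$ is *feasible* if $\ell(U)\le c$. Since $w^+\ge\overline w\ge0$, subsets of feasible sets are feasible. The robust knapsack polyhedron is:

$$\mathcal K(\Gamma)=conv\left\{x^U : U \text{ is feasible}\right\}. \tag{2}$$

### 2.2 Robust covers and their extensions

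An infeasible set is called a *robust cover*. It is *minimal* if all its proper subsets are feasible. Fix a minimal robust cover $\mathcal C=\{i_1<\dots<i_r\}$. Single items are feasible, so $r\ge2$.

Write $j\succeq i$ if $w_j^+\ge w_i^+$ and, in case $r>\Gamma$, also $\overline w_j\ge\overline w_i$. The extension of $\mathcal C$ defined by Klopfenstein and Nace (their equation (6)) is then:

$$E=\mathcal C\cup\{j\in I : j\succeq i \text{ for all } i\in\mathcal C\}, \tag{3}$$

and the *extended robust cover inequality* is:

$$x(E)\le r-1. \tag{4}$$

## 3 Extended cover facets of $\mathcal K(\Gamma)$

### 3.1 Preliminary facts

The polytope $\mathcal K(\Gamma)$ contains the origin and the unit vectors, so it is full dimensional. Two basic properties of such a polytope are used (Nemhauser and Wolsey (1999), Chapter I.4). It is the solution set of its finitely many facet inequalities, and a proper face which contains a facet is equal to that facet.

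The weights are compared through the following observation.

**Lemma 1** *Let $U=\{u_1,\dots,u_k\}$ and $V=\{v_1,\dots,v_k\}$ be sets of $k\le r$ items, with $v_t\succeq u_t$ for all $t$. Then $\ell(V)\ge\ell(U)$.*

**Proof:** If $r\le\Gamma$, the two loads are $w^+(V)$ and $w^+(U)$. Otherwise, each sum in (1) can only increase when every $u_t$ is replaced by $v_t$. □

### 3.2 Strength of the extended cuts

The weights are said to be *ordered* if $\overline w_1\ge\dots\ge\overline w_n$ and $w_1^+\ge\dots\ge w_n^+$. In that case $i\le j$ implies $i\succeq j$, and in particular $1\in E$.

**Proposition 1** *Let the weights be ordered, and let the minimal robust cover $\mathcal C$ satisfy:*

*(A) $\{1,i_3,\dots,i_r\}$ is feasible;*

*(B) either $E=I$, or $\{p,i_2,\dots,i_r\}$ is feasible, where $p=\min(I\setminus E)$.*

*Then (4) is valid for $\mathcal K(\Gamma)$ and defines a facet of it.*

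**Proof:** Given $r$ items of $E$, match those lying in $\mathcal C$ with themselves, and the others with the remaining items of $\mathcal C$. By (3) and Lemma 1, their load is at least $\ell(\mathcal C)>c$. Hence (4) is valid.

The point $y=\frac{r-1}{r}x^{\mathcal C}$ lies in $\mathcal K(\Gamma)$, being the mean of the points $x^{\mathcal C\setminus\{i\}}$, $i\in\mathcal C$. For $t>1$, the point $ty$ violates (4). So some facet inequality $\pi x\le\pi_0$ is violated by $ty$ for values $t>1$ arbitrarily close to 1, which forces $\pi y=\pi_0>0$. Scale it so that $\pi_0=r-1$; then $\pi(\mathcal C)=r$. For $i\in\mathcal C$, the bound $\pi(\mathcal C\setminus\{i\})\le r-1$ gives $\pi_i\ge1$. Thus $\pi_i=1$ on $\mathcal C$.

If $j\in E\setminus\mathcal C$, then $\{j,i_3,\dots,i_r\}$ is feasible by (A) and Lemma 1, so $\pi_j\le1$. If $j\notin E$, then $\{j,i_2,\dots,i_r\}$ is feasible by (B) and Lemma 1, so $\pi_j\le0$. Therefore:

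$$\pi x\le x(E)\le r-1\qquad\text{for all } x\in\mathcal K(\Gamma).$$

The face defined by (4) thus contains the facet defined by $\pi x\le r-1$. It misses the origin, so it is that facet. □

The theorem of Klopfenstein and Nace is a special case. In its statement, $q=\min(I\setminus\mathcal C)$ whenever $\mathcal C\ne I$.

**Corollary 1 (Klopfenstein and Nace (2007), Proposition 3)** *For ordered weights and a minimal robust cover $\mathcal C$, inequality (4) defines a facet of $\mathcal K(\Gamma)$ in each of these situations:*

*(i) $\mathcal C=I$;*

*(ii) $E=I$, and $\{1,i_3,\dots,i_r\}$ is feasible;*

*(iii) $E=\mathcal C$, and $\{q,i_2,\dots,i_r\}$ is feasible;*

*(iv) $\mathcal C\subset E\subset I$, and both $\{1,i_3,\dots,i_r\}$ and $\{q,i_2,\dots,i_r\}$ are feasible.*

**Proof:** Condition (A) is assumed unless $E=\mathcal C$. In that case $i_1=1$, and the set in (A) is $\mathcal C\setminus\{i_2\}$, which is feasible by minimality. If $E\ne I$, then $\{q,i_2,\dots,i_r\}$ is assumed feasible, and (B) follows from $q\le p$ and Lemma 1. □

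The index $q$ in (iv) appears to be a misprint for $p$. Indeed, if $E\ne\mathcal C$, the ordering gives $q\in E$, so $\{q,i_2,\dots,i_r\}$ violates (4) and is never feasible. Proposition 1 covers both the printed and the corrected condition. This remark concerns the 2007 text only; no claim is made about the journal version, Klopfenstein and Nace (2012).

**Example 1:** Take $\overline w=(6,5,4,3,2)$, $\hat w=(2,2,1,1,1)$, $\Gamma=1$ and $c=11$. The set $\mathcal C=\{2,3,4\}$ has load 14, and its pairs have loads 11, 10 and 8. It is thus a minimal robust cover, with $E=\{1,2,3,4\}$, $p=5$ and $q=1$. Since $\ell(\{1,4\})=11$ and $\ell(\{3,4,5\})=10$, Proposition 1 shows that $x_1+x_2+x_3+x_4\le2$ defines a facet. The printed condition (iv) fails, because $\ell(\{1,3,4\})=15$.

### 3.3 Unordered weights and a converse

The proof of the theorem is complete at this point. In it, the ordering served only to produce one feasible set for each item outside $\mathcal C$. The existence of such sets is exactly what is needed.

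**Proposition 2** *Let $\mathcal C$ be a minimal robust cover, the weights being ordered or not. Then (4) is valid. It defines a facet of $\mathcal K(\Gamma)$ if and only if, for every $j\notin\mathcal C$, there is a set $T_j\subseteq\mathcal C$ such that $T_j\cup\{j\}$ is feasible and:*

$$|T_j|=\begin{cases}r-2 & \text{if } j\in E,\\ r-1 & \text{if } j\notin E.\end{cases}$$

*For ordered weights, this condition is equivalent to (A) and (B) together.*

**Proof:** The first two paragraphs of the proof of Proposition 1 use neither the ordering nor (A) and (B). The third applies with the feasible sets $T_j\cup\{j\}$. This gives validity and sufficiency.

Conversely, suppose that (4) defines a facet, and let $j\notin\mathcal C$. The affine hull of this facet is the hyperplane $x(E)=r-1$, which differs from the hyperplane $x_j=0$. Hence some feasible set $U$ contains $j$ and satisfies $|U\cap E|=r-1$. The set $V=(U\cap E)\setminus\{j\}$ has the size required of $T_j$. Form $T_j$ from $V$ by replacing the items of $V\setminus\mathcal C$ with distinct items of $\mathcal C\setminus V$, which is possible since $|V|<r$. By (3) and Lemma 1:

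$$\ell(T_j\cup\{j\})\le\ell(V\cup\{j\})\le c.$$

Finally, let the weights be ordered. The proof of Proposition 1 obtains the sets $T_j$ from (A) and (B). In the other direction, Lemma 1 allows each $T_j$ to be replaced by the last $|T_j|$ items of $\mathcal C$. Taking $j=p$ gives (B) when $E\ne I$, and taking $j=1$ gives (A) when $1\notin\mathcal C$. When $1\in\mathcal C$, (A) holds by minimality. □

For ordinary knapsacks, Proposition 2 is the classical facet criterion of the 1975 papers. Its requirement on the items of $E\setminus\mathcal C$ has the same form as the sufficient condition of Atamtürk and Narayanan (2009), who use a different extension and fix the variables outside it to zero.

## 4 Conclusion

The facet theorem of Klopfenstein and Nace has been derived from one comparison of loads and one ray. The ray through a minimal robust cover leaves the polyhedron through a facet whose coefficients are equal on the cover. Under the hypotheses of the theorem, the extended inequality dominates this facet and therefore defines it. Provided that every item fits alone, the same reasoning decides exactly when the extension of a minimal robust cover gives a facet, with no ordering of the weights.

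## References

[1] A. Atamtürk and V. Narayanan, The submodular knapsack polytope, Discrete Optimization, 6 (2009), pp. 333-344.

[2] E. Balas, Facets of the knapsack polytope, Math. Program., 8 (1975), pp. 146-164.

[3] E. Balas and E. Zemel, Facets of the knapsack polytope from minimal covers, SIAM J. Appl. Math., 34 (1978), pp. 119-148.

[4] D. Bertsimas and M. Sim, The price of robustness, Operations Research, 52 (2004), pp. 35-53.

[5] A. Del Pia, J. Linderoth and H. Zhu, Multi-cover inequalities for totally-ordered multiple knapsack sets: theory and computation, arXiv:2106.00301 (2021).

[6] P.L. Hammer, E.L. Johnson and U.N. Peled, Facets of regular 0-1 polytopes, Math. Program., 8 (1975), pp. 179-206.

[7] O. Klopfenstein and D. Nace, A note on polyhedral aspects of a robust knapsack problem, version of September 19, 2007, available at optimization-online.org/2006/04/1369/.

[8] O. Klopfenstein and D. Nace, Cover inequalities for robust knapsack sets - Application to the robust bandwidth packing problem, Networks, 59 (2012), pp. 59-72.

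[9] G.L. Nemhauser and L.A. Wolsey, Integer and Combinatorial Optimization, John Wiley & Sons (1999).

[10] M.W. Padberg, A note on zero-one programming, Operations Research, 23 (1975), pp. 833-837.

[11] L.A. Wolsey, Faces for a linear inequality in 0-1 variables, Math. Program., 8 (1975), pp. 165-178.
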